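# A Short Proof of Last-Iterate Global Convergence for Constrained Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

*Constrained Reinforcement Learning* (CRL) seeks a policy that optimizes one expected cost while keeping several others below given thresholds. For this problem, Montenegro et al. (2024) introduced the primal-dual method `C-PG` and derived its global last-iterate rates under (weak) gradient domination. In this paper, we give a short, self-contained proof of their theorem. With exact gradients, `C-PG` is gradient descent on a quadratic penalty. With estimated gradients, a Moreau envelope of the dual gap reduces the analysis to two one-step inequalities. A single scalar recurrence then yields every rate. Our argument also covers the projection of the multipliers, which the original proof discards. In one regime this projection costs a logarithmic factor, which we prove to be necessary. In all the others, we match or improve the original rates.

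## 1 Introduction

A controller trained under safety constraints is normally deployed with the parameters it has when training ends. A robot that respects a force limit on average over its training history may still exceed that limit with its final policy. For this reason, work on Constrained Markov Decision Processes (CMDPs, Altman, 1999) has turned to *last-iterate* guarantees (Ying et al., 2022; Ding et al., 2023; Lu et al., 2026).

Montenegro et al. (2024, Theorem 3.2) give such a guarantee for `C-PG`, allowing general parameterizations, multiple constraints, and one sample per update. Their proof, the simplest we know of, follows a primal gap and a dual gap jointly. It has three drawbacks:

($i$) it runs through Equations (112)–(260) and nine auxiliary lemmas, four of which refer to other papers;

($ii$) it needs separate comparison arguments for the exact and the estimated case;

($iii$) it drops the dual projection, which invalidates its dual one-step inequality (Remark 3.1).

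**Original Contribution.** We replace that analysis with four short lemmas. They rely only on elementary convexity, the descent lemma, and the non-expansiveness of projections.

- In Section 3, we state the theorem and explain the proof. The bounds are uniform in the initial point and hold for every weight $\chi\le1$ of the dual gap, instead of $\chi<1/5$.
- In Section 4, we show that our two departures from the printed statement are forced. The primal update must be unprojected, as it is in the original proof, and one rate needs a logarithmic correction.

Appendix A covers earlier work and credits the ideas we use. The complete convergence proof is in Appendices B and C.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x^+$ for the componentwise positive part, and $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$.

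**Constrained Optimization Problem.** A CMDP with $U$ constraints and a (hyper)policy with parameter $v\in\mathcal V$ determine differentiable expected costs $J_0,\dots,J_U:\mathcal V\to[0,J_{\max}]$. Given thresholds $\mathbf b\in[0,J_{\max}]^U$, the problem is

$$\min_{v\in\mathcal V}J_0(v)\quad\text{s.t.}\quad g(v):=(J_1(v),\dots,J_U(v))^\top-\mathbf b\le0 .$$

We set $R:=\sqrt U J_{\max}$, so that $\|g(v)\|\le R$.

**Parameter Space.** We take $\mathcal V=\mathbb R^d$. The original algorithm includes a projection $\Pi_{\mathcal V}$, but its analysis uses the unprojected step (Montenegro et al., 2024, Equation 113). The theorem is false when this projection is active (Proposition 4.2). If it is never active, our proof applies unchanged to any convex $\mathcal V$ on which $\nabla J_0$ is bounded.

## 3 Last-Iterate Convergence of C-PG

We recall the algorithm (Section 3.1) and the assumptions (Section 3.2) of Montenegro et al. (2024), and then state the guarantees (Section 3.3).

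### 3.1 Regularized Lagrangian

For $\omega\in(0,1]$, let

$$\mathcal L_\omega(v,\lambda):=J_0(v)+\langle\lambda,g(v)\rangle-\frac\omega2\|\lambda\|^2,\qquad \Lambda:=\{\lambda\in\mathbb R^U_{\ge0}:\|\lambda\|\le R/\omega\},$$

and let $\mathcal L_0$ be the same function without the quadratic term. The maximizer and the maximum of $\mathcal L_\omega(v,\cdot)$ over $\Lambda$ are

$$\lambda^*(v)=\Pi_\Lambda\Big(\frac{g(v)}\omega\Big)=\frac{g(v)^+}\omega,\qquad H(v)=J_0(v)+\frac{\|g(v)^+\|^2}{2\omega}.\tag{1}$$

Starting from $(v_0,\lambda_0)\in\mathcal V\times\Lambda$, with constant learning rates $\eta,\zeta>0$, `C-PG` iterates

$$v_{k+1}=v_k-\eta\,\widehat\nabla_v\mathcal L_\omega(v_k,\lambda_k),\qquad \lambda_{k+1}=\Pi_\Lambda\big(\lambda_k+\zeta\,\widehat\nabla_\lambda\mathcal L_\omega(v_{k+1},\lambda_k)\big).$$

### 3.2 Assumptions

**Assumption 3.1** (Saddle Point)**.** *Some $(v_0^*,\lambda_0^*)\in\mathcal V\times\mathbb R^U_{\ge0}$ satisfies $\mathcal L_0(v_0^*,\lambda)\le\mathcal L_0(v_0^*,\lambda_0^*)\le\mathcal L_0(v,\lambda_0^*)$ for all $v\in\mathcal V$ and $\lambda\ge0$.*

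This assumption is used only in Theorem 3.1.

**Assumption 3.2** (Weak $\psi$-Gradient Domination)**.** *For some $\psi\in[1,2]$, $\alpha_1>0$, $\beta_1\ge0$, and all $(v,\lambda)\in\mathcal V\times\Lambda$:*

$$\|\nabla_v\mathcal L_0(v,\lambda)\|^\psi\ge\alpha_1\Big(\mathcal L_0(v,\lambda)-\inf_{v'}\mathcal L_0(v',\lambda)\Big)-\beta_1 .$$

**Assumption 3.3** (Regularity)**.** *The map $g$ is $L_1$-Lipschitz. For all $(v,\lambda)\in\mathcal V\times\Lambda$, the function $\mathcal L_0(\cdot,\lambda)$ is $L_2$-smooth and $\nabla_v\mathcal L_0(v,\cdot)$ is $L_3$-Lipschitz.*

**Assumption 3.4** (Bounded Variance)**.** *Conditionally on the past, $\widehat\nabla_v\mathcal L_\omega$ and $\widehat\nabla_\lambda\mathcal L_\omega$ are unbiased, with variances at most $V_v$ and $V_\lambda$.*

As in the original theorem, $L_2=\mathcal O(\omega^{-1})$ and $V_v=\mathcal O(\omega^{-2})$, while the other parameters do not depend on $\omega$. A *constant*, including those hidden by $\mathcal O(\cdot)$, may depend on these problem data and on $G_0:=\sup_v\|\nabla J_0(v)\|$. The latter is finite because $J_0=\mathcal L_0(\cdot,0)$ is bounded and smooth. Constants never depend on $\epsilon$, $\omega$, the number of iterations, or the initial point.

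### 3.3 Convergence Analysis

Define the *primal gap* and the *dual gap*

$$A(v):=H(v)-\inf H,\qquad B(v,\lambda):=H(v)-\mathcal L_\omega(v,\lambda).$$

Both are non-negative. The *potential* is $\mathcal P_k(\chi):=a_k+\chi b_k$, where $a_k:=\mathbb E[A(v_k)]$ and $b_k:=\mathbb E[B(v_k,\lambda_k)]$. Its first term alone controls the constrained problem.

**Theorem 3.1** (Objective Gap and Constraint Violation)**.** *Under Assumption 3.1, if $a_k\le\epsilon$, then:*

$$\mathbb E[J_0(v_k)]-J_0(v_0^*)\le\epsilon,\qquad \mathbb E\|g(v_k)^+\|\le2\omega\|\lambda_0^*\|+\sqrt{2\omega\epsilon}.$$

Both errors are $\mathcal O(\epsilon)$ when $\omega=\mathcal O(\epsilon)$. The corresponding bound of Montenegro et al. (2024) has $4\epsilon$ where we have a square root, owing to a missing square in their Lemma E.6. The root is needed: if $J_0$ is constant, one can take $\lambda_0^*=0$, and $\|g^+\|=\sqrt{2\omega A}$.

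We now state the main result.

**Theorem 3.2** (Convergence of $\mathcal P_K$)**.** *Let Assumptions 3.2, 3.3, and 3.4 hold, and let $\epsilon\in(0,1/2]$, $\omega\in(0,1]$, $\chi\in[0,1]$. There are constant learning rates such that $\mathcal P_K(\chi)\le\epsilon+\beta_1/\alpha_1$ for every initial point and every $K\ge K_0$, where:*

- *$K_0=\mathcal O(\omega^{-1}\log\epsilon^{-1})$ for exact gradients and $\psi=2$;*
- *$K_0=\mathcal O(\omega^{-1}\epsilon^{1-2/\psi})$ for exact gradients and $\psi<2$;*
- *$K_0=\mathcal O(\omega^{-3}\epsilon^{1-4/\psi})$ for estimated gradients and $\psi<2$;*
- *$K_0=\mathcal O(\ell\,\omega^{-3}\epsilon^{-1}\log\epsilon^{-1})$ for estimated gradients and $\psi=2$, where $\ell:=1+\omega\log\epsilon^{-1}$. The factor $\ell$ can be omitted if $\chi=0$.*

| | Exact, $\psi<2$ | Exact, $\psi=2$ | Estimated, $\psi<2$ | Estimated, $\psi=2$ |
|---|---|---|---|---|
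| Montenegro et al. (2024, Table 1) | $\omega^{-1}\epsilon^{1-2/\psi}$ | $\omega^{-1}\log\epsilon^{-1}$ | $\omega^{-3}\epsilon^{1-4/\psi}\log\epsilon^{-1}$ | $\omega^{-3}\epsilon^{-1}\log\epsilon^{-1}$ |
| Theorem 3.2 | $\omega^{-1}\epsilon^{1-2/\psi}$ | $\omega^{-1}\log\epsilon^{-1}$ | $\omega^{-3}\epsilon^{1-4/\psi}$ | $\ell\,\omega^{-3}\epsilon^{-1}\log\epsilon^{-1}$ |
| Theorem 3.2, $\omega=\epsilon$ | $\epsilon^{-2/\psi}$ | $\epsilon^{-1}\log\epsilon^{-1}$ | $\epsilon^{-2-4/\psi}$ | $\epsilon^{-4}\log\epsilon^{-1}$ |

Table 1: Iteration complexity of `C-PG`.

We add three remarks on Table 1. First, its top row lists the rates that the original proof derives. The printed theorem differs from them: it has the exponent $-2/\psi-1$ in the first column and no logarithm in the last two. In the first three columns, we prove the stronger of the two versions.

Second, in the last column we recover the tabulated rate whenever $\omega\log\epsilon^{-1}=\mathcal O(1)$, which includes the intended choice $\omega=\mathcal O(\epsilon)$. For $a_K$, and hence for the quantities in Theorem 3.1, we recover it for all $\omega$. For fixed $\omega$ and $\chi>0$, neither original version follows from the assumptions, and our dependence on $\epsilon$ is tight (Proposition 4.1).

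Third, the proof rests on one observation for each type of gradient. With exact gradients and the original choice $\zeta=1/\omega$, the dual update returns $\lambda^*(v_{k+1})$, so `C-PG` is gradient descent on $H$. With estimated gradients, we replace $B$ by its *Moreau envelope*

$$B_t(v,\lambda):=\min_{z\in\Lambda}\Big\{B(v,z)+\frac{\|\lambda-z\|^2}{2t}\Big\}\le B(v,\lambda),\qquad t>0.\tag{2}$$

Each update is analyzed by keeping the minimizer $z$ fixed. We use $t=1/\omega$ for most of the run and lower it to $\zeta$ at the end, where $B_t$ is close to $B$.

**Remark 3.1** (Why not work with $B$ itself?)**.** *For a dual step $\lambda\mapsto\lambda'$, Equation (152) of Montenegro et al. (2024) asserts that $\mathbb E B(v,\lambda')\le(1-\omega\zeta/2)B(v,\lambda)+\omega\zeta^2V_\lambda/2$. Take one constraint with $g(v)=-1$, and $\lambda=0$. The right side is of order $\zeta^2$. The left side is at least $\mathbb E\lambda'$, which is of order $\zeta$ if the estimator is positive with positive probability.*

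## 4 Limits of the Guarantee

The next two propositions, proved in Appendix D, justify the form of Theorem 3.2. They play no role in its proof. The first concerns guarantees that depend on the estimators only through $V_v$ and $V_\lambda$, as both the original one and ours do.

**Proposition 4.1** (The Factor $\ell$)**.** *Fix $\omega,\chi\in(0,1]$. There are an initial point and a problem satisfying Assumptions 3.1–3.3, with $\psi=2$ and $\beta_1=0$, for which the following holds. If constant learning rates and $K\ge1$ ensure $\mathcal P_K(\chi)\le\epsilon$ for all unbiased estimators with $V_v=0$ and $V_\lambda=1$, then $K=\Omega(\epsilon^{-1}\log^2\epsilon^{-1})$ as $\epsilon\to0$.*

**Proposition 4.2** (Active Primal Projection)**.** *There is a problem on a rectangle $\mathcal V$, satisfying all the assumptions with $\beta_1=0$, on which exact `C-PG` with the projection $\Pi_{\mathcal V}$ has $a_k=3/5$ for all $k$ and all learning rates.*

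## 5 Conclusions

We derived the last-iterate rates of `C-PG` from a growth bound for $H$, one inequality per update, and one recurrence. The argument treats the dual projection rigorously and determines its cost. A natural next step is to allow an active primal projection, under a form of gradient domination restricted to feasible directions.

# Appendix

## A Related Works

**Last-Iterate Guarantees in CRL.** The closest work is that of Montenegro et al. (2024), to whom the algorithm, the assumptions, and the rates are due. Its extended version (Montenegro et al., 2025) keeps the same assumptions and potential. That potential comes from the analysis of alternating descent-ascent by Yang et al. (2020). Ying et al. (2022), Ding et al. (2023), Mondal and Aggarwal (2024), and Lu et al. (2026) obtain last-iterate guarantees for other algorithms, mostly through entropy regularization. Wolf et al. (2026) apply policy gradients directly to a penalized objective.

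**Moreau Envelopes as Potentials.** Comparing a projected stochastic step with the previous proximal point, as in Lemma B.2, is the technique of Davis and Drusvyatskiy (2019). An envelope whose parameter shrinks toward the horizon appears in Grimmer and Shen (2026) and is the potential of Condat and Richtárik (2026). The latter also point out the first-order noise effect behind Remark 3.1. Ou et al. (2026) use a time-varying envelope as well, and Shamir and Zhang (2013) and Zamani and Glineur (2025) use related moving comparators. These works minimize a fixed convex function. Here, the device is applied to a dual gap that moves with a non-convex primal iterate.

**Recurrences and Lower Bounds.** The integral comparison in Lemma C.1 is standard under Łojasiewicz-type inequalities (e.g., Attouch and Bolte, 2009). Proposition 4.1 uses the rare-jump mechanism of Beretta et al. (2026, Theorem 3); see also Pemantle and Rosenthal (1999).

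## B Proofs

Throughout, we set

$$p:=2/\psi\in[1,2],\qquad\tau:=\omega\zeta,\qquad G^2:=4R^2+V_\lambda,\qquad\varphi(x):=\max\{(x^+)^p,(x^+)^2\}.$$

The function $\varphi$ is convex and non-decreasing, and $\varphi(x+y)\le4\varphi(x)+4\varphi(y)$. We use three elementary facts.

First, $B(v,\cdot)$ is $\omega$-strongly convex and attains its minimum $0$ over $\Lambda$ at $\lambda^*(v)$. Its gradient $\omega\lambda-g(v)$ has norm at most $2R$ on $\Lambda$. Hence, on $\Lambda$,

$$\frac\omega2\|\lambda-\lambda^*(v)\|^2\le B(v,\lambda)\le\frac{4R^2}\omega.\tag{3}$$

Second, differentiating (1) gives $\nabla H(v)=\nabla_v\mathcal L_0(v,\lambda^*(v))$. Since $\lambda^*$ is $(L_1/\omega)$-Lipschitz, $H$ is $L_H$-smooth with $L_H:=L_2+L_1L_3/\omega=\mathcal O(\omega^{-1})$.

Third, let $F$ be $L$-smooth, let $\eta\le1/L$, and let $\hat u$ have mean $u$ and variance at most $V$. The descent lemma and the identity $\|u\|^2-2\langle\nabla F,u\rangle=\|\nabla F-u\|^2-\|\nabla F\|^2$ give

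$$\mathbb EF(v-\eta\hat u)\le F(v)-\frac\eta2\|\nabla F(v)\|^2+\frac\eta2\|\nabla F(v)-u\|^2+\frac{L\eta^2V}2.\tag{4}$$

**Lemma B.1** (Growth of $\nabla H$)**.** *There is a constant $\mu>0$ such that $\|\nabla H(v)\|^2\ge\mu\,\varphi(A(v)-\beta_1/\alpha_1)$ for all $v$.*

*Proof.* Let $\lambda=\lambda^*(v)$, $x=(A(v)-\beta_1/\alpha_1)^+$, and $s\in[0,1]$. We have $\mathcal L_0(\cdot,s\lambda)=s\mathcal L_0(\cdot,\lambda)+(1-s)J_0$, and $\mathcal L_0(v,\lambda)-\mathcal L_0(v',\lambda)\ge H(v)-H(v')$ for all $v'$. So Assumption 3.2 at $(v,s\lambda)$ yields

$$\big(s\|\nabla H(v)\|+(1-s)G_0\big)^\psi\ge\alpha_1\big(sA(v)-(1-s)J_{\max}\big)-\beta_1 .$$

Taking $s=1$ gives $\|\nabla H(v)\|^2\ge\alpha_1^px^p$.

To bound $x^2$ as well, let $A_0:=J_{\max}+(\beta_1+(1+G_0)^\psi)/\alpha_1$. If $A(v)\le A_0$, then $x^2\le A_0^{2-p}x^p$. Otherwise, taking $s=A_0/A(v)$ gives $s\|\nabla H(v)\|\ge1$, so $\|\nabla H(v)\|^2\ge x^2/A_0^2$. □

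**Lemma B.2** (Dual Step)**.** *Let $\lambda'=\Pi_\Lambda(\lambda+\zeta\widehat\nabla_\lambda\mathcal L_\omega(v,\lambda))$ with $\lambda\in\Lambda$. If $\zeta\le t\le1/\omega$, $t'>0$, and $t'\ge t-\zeta$, then:*

$$\mathbb EB_{t'}(v,\lambda')\le\Big(1-\frac\tau2\Big)B_t(v,\lambda)+\frac{\zeta^2G^2}{2t'}.$$

*Proof.* We omit the argument $v$. Let $z$ be the minimizer in (2) and $y:=(\lambda-z)/t$, so that $B_t(\lambda)=B(z)+\frac t2\|y\|^2$. The optimality condition for $z$ reads

$$\langle\nabla B(z),x-z\rangle\ge\langle y,x-z\rangle\qquad\text{for all }x\in\Lambda.$$

With $x=\lambda^*$, strong convexity gives

$$0=B(\lambda^*)\ge B(z)+\langle y,\lambda^*-z\rangle+\frac\omega2\|\lambda^*-z\|^2\ge B(z)-\frac{\|y\|^2}{2\omega}.$$

Since $t\le1/\omega$, it follows that $\|y\|^2\ge\omega B_t(\lambda)$.

With $x=\lambda$, monotonicity of $\nabla B$ gives $\langle\nabla B(\lambda),\lambda-z\rangle\ge t\|y\|^2$. The estimator has mean $-\nabla B(\lambda)$ and second moment at most $G^2$, and $\Pi_\Lambda$ is non-expansive. Therefore

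$$\mathbb E\|\lambda'-z\|^2\le(t^2-2\zeta t)\|y\|^2+\zeta^2G^2\le t'(t-\zeta)\|y\|^2+\zeta^2G^2 .$$

Using the same $z$ as a candidate in the definition of $B_{t'}(\lambda')$, we get

$$\mathbb EB_{t'}(\lambda')\le B_t(\lambda)-\frac\zeta2\|y\|^2+\frac{\zeta^2G^2}{2t'}.$$

The bound $\|y\|^2\ge\omega B_t(\lambda)$ concludes the proof. □

**Lemma B.3** (Primal Step)**.** *Let $v'=v-\eta\widehat\nabla_v\mathcal L_\omega(v,\lambda)$ with $\lambda\in\Lambda$. If $0<t\le1/\omega$ and $\eta\le\min\{\frac1{3L_H},\frac{\omega\tau}{40L_3^2}\}$, then:*

$$\mathbb E[A(v')+B_t(v',\lambda)]\le A(v)+\Big(1+\frac\tau4\Big)B_t(v,\lambda)-\frac\eta4\|\nabla H(v)\|^2+\frac32L_H\eta^2V_v .$$

*Proof.* Let $z$ be the minimizer in (2) and $e:=L_3\sqrt{2B_t(v,\lambda)/\omega}$. By (3) and $t\le1/\omega$, both $\|z-\lambda^*(v)\|$ and $\|z-\lambda\|$ are at most $e/L_3$. Hence $q:=\nabla_v\mathcal L_0(v,z)$ lies within distance $e$ of both $h:=\nabla H(v)$ and $u:=\nabla_v\mathcal L_0(v,\lambda)$.

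The function $F:=A+B(\cdot,z)$ is $3L_H$-smooth, with $\nabla F(v)=2h-q$. Thus $\|\nabla F(v)-u\|\le3e$ and $\|\nabla F(v)\|^2\ge\frac12\|h\|^2-e^2$. By (4),

$$\mathbb EF(v')\le F(v)-\frac\eta4\|h\|^2+5\eta e^2+\frac32L_H\eta^2V_v .$$

The condition on $\eta$ gives $5\eta e^2\le\frac\tau4B_t(v,\lambda)$. It remains to add $\|\lambda-z\|^2/(2t)$ to both sides and use $z$ as a candidate in the definition of $B_t(v',\lambda)$. □

**Proof of Theorem 3.1.** By the first saddle inequality, $v_0^*$ is feasible and $\mathcal L_0(v_0^*,\lambda_0^*)=J_0(v_0^*)=H(v_0^*)$. By (1),

$$\mathbb EJ_0(v_k)+\frac{\mathbb E\|g(v_k)^+\|^2}{2\omega}\le J_0(v_0^*)+\epsilon,$$

which proves the first claim. The second saddle inequality gives $J_0(v)\ge J_0(v_0^*)-\|\lambda_0^*\|\|g(v)^+\|$. By Jensen's inequality, $x:=\mathbb E\|g(v_k)^+\|$ then satisfies $x^2\le2\omega\|\lambda_0^*\|x+2\omega\epsilon$, which proves the second claim. □

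**Proof of Theorem 3.2.** It suffices to reach accuracy $\mathcal O(\epsilon)+\beta_1/\alpha_1$, since $\epsilon$ can then be divided by a constant. Both parts end with Lemma C.1, which involves

$$I(\epsilon):=\int_\epsilon^\infty\frac{dx}{\varphi(x)}=1+\int_\epsilon^1\frac{dx}{x^p}=\begin{cases}\mathcal O(\log\epsilon^{-1})&\text{if }\psi=2,\\ \mathcal O(\epsilon^{1-2/\psi})&\text{if }\psi<2.\end{cases}$$

**Part I: exact gradients.** Take $\zeta=1/\omega$ and $\eta=1/L_H$. For $k\ge1$, we have $\lambda_k=\Pi_\Lambda(g(v_k)/\omega)=\lambda^*(v_k)$. Hence $b_k=0$ and $v_{k+1}=v_k-\eta\nabla H(v_k)$. By (4) and Lemma B.1, $r_k:=a_k-\beta_1/\alpha_1$ satisfies

$$r_{k+1}\le r_k-\frac{\eta\mu}2\varphi(r_k).$$

Lemma C.1 with $\gamma=\min\{1,\eta\mu/4\}$ and $D=1$ gives $K_0=\mathcal O(\omega^{-1}I(\epsilon))$.

**Part II: estimated gradients.** Let $\delta:=\epsilon/\ell$ if $\psi=2$ and $\chi>0$, and $\delta:=\epsilon^p$ otherwise. Take

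$$\zeta=\omega\delta,\qquad\eta=\kappa\omega^3\delta,\qquad\text{so that}\quad\tau=\omega^2\delta\le1,$$

where the constant $\kappa\le1$ is small enough for Lemma B.3 to apply. Fix $K$ and define

$$t_k:=\min\{(K+2-k)\zeta,\ 1/\omega\},\qquad m_k:=\mathbb EB_{t_k}(v_k,\lambda_{k-1}).$$

For $1\le k<K$, apply Lemma B.2 at $(v_k,\lambda_{k-1})$ with $(t,t')=(t_k,t_{k+1})$. Then apply Lemma B.3 at $(v_k,\lambda_k)$ with $t=t_{k+1}$. Since $(1+\frac\tau4)(1-\frac\tau2)\le1-\frac\tau4$, we obtain

$$a_{k+1}+m_{k+1}\le a_k+m_k-\underbrace{\Big(\frac\eta4\mathbb E\|\nabla H(v_k)\|^2+\frac\tau4m_k\Big)}_{\text{descent}}+\underbrace{\frac32L_H\eta^2V_v+\frac{\zeta^2G^2}{t_{k+1}}}_{\text{noise}}.\tag{5}$$

*Descent.* Lemma B.1 and Jensen's inequality give $\mathbb E\|\nabla H(v_k)\|^2\ge\mu\varphi(a_k-\beta_1/\alpha_1)$. By (3), $\varphi(m_k)\le m_k+m_k^2\le(1+4R^2)m_k/\omega$. As $\tau\ge\eta/\omega$, the descent is at least a constant multiple of $\eta\,[\varphi(a_k-\beta_1/\alpha_1)+\varphi(m_k)]$. It is therefore at least $2c\eta\,\varphi(a_k+m_k-\beta_1/\alpha_1)$ for a constant $c\in(0,1]$.

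*Noise.* Let $s_k:=\zeta^2G^2(1/t_{k+1}-\omega)\ge0$. Since $L_HV_v=\mathcal O(\omega^{-3})$, the noise equals $s_k+\mathcal O(\omega^3\delta^2)$. This is at most $s_k+c\eta D\epsilon^p$ for a constant $D\ge1$. Moreover,

$$\sum_{k=1}^{K-1}s_k\le\zeta G^2\sum_{2\le n\le1/\tau}\frac1n\le\zeta G^2\log\tau^{-1}.$$

*Recurrence.* Set $r_k:=a_k+m_k-\beta_1/\alpha_1-\sum_{j=1}^{k-1}s_j$. Since $\varphi$ is non-decreasing, (5) yields

$$r_{k+1}\le r_k-2c\eta\,\varphi(r_k)+c\eta D\epsilon^p .$$

By Lemma C.1, $r_K\le2D\epsilon$ for all $K\ge K_0=\mathcal O(\omega^{-3}\delta^{-1}I(\epsilon))$. This is the claimed order of $K_0$.

*Return to $B$.* As $B(v,\cdot)$ is $2R$-Lipschitz on $\Lambda$, we have $B\le B_\zeta+2R^2\zeta$. One more application of Lemma B.2, with $(t,t')=(t_K,\zeta)$, gives $b_K\le m_K+\zeta G^2$. Using $\omega(1+2\log\omega^{-1})\le2$, we conclude that

$$a_K+b_K-\frac{\beta_1}{\alpha_1}\le2D\epsilon+\zeta G^2(1+\log\tau^{-1})\le2D\epsilon+G^2\delta\,(2+\omega\log\delta^{-1}).$$

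If $\psi<2$, then $\delta=\epsilon^p$ with $p>1$, and the last term is $\mathcal O(\epsilon)$. If $\psi=2$ and $\chi>0$, then $2+\omega\log\delta^{-1}\le1+\ell+\log\ell\le2\ell$, and the last term is at most $2G^2\epsilon$.

Finally, if $\chi=0$, use $t_k\equiv1/\omega$ instead. Then every $s_k$ vanishes, and the recurrence directly gives $a_K-\beta_1/\alpha_1\le r_K\le2D\epsilon$. □

## C Recurrences

**Lemma C.1.** *Let $\gamma,\epsilon\in(0,1]$ and $D\ge1$. Suppose that real numbers $r_k$ satisfy $r_{k+1}\le r_k-2\gamma\varphi(r_k)+\gamma D\epsilon^p$ for $1\le k<K$. If $K>1+I(\epsilon)/\gamma$, then $r_K\le2D\epsilon$.*

*Proof.* If $r_k<D\epsilon$, then $r_{k+1}\le2D\epsilon$. If $r_k\ge D\epsilon$, then $\varphi(r_k)\ge D\epsilon^p$, so $r_{k+1}\le r_k-\gamma\varphi(r_k)$. Thus, once the sequence is at most $2D\epsilon$, it remains so.

If $r_K>2D\epsilon$, all the terms therefore exceed $2D\epsilon$. Since $\varphi$ is non-decreasing,

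$$I(\epsilon)\ge\sum_{k=1}^{K-1}\int_{r_{k+1}}^{r_k}\frac{dx}{\varphi(x)}\ge\sum_{k=1}^{K-1}\frac{r_k-r_{k+1}}{\varphi(r_k)}\ge(K-1)\gamma,$$

a contradiction. □

## D Counterexamples

**Proof of Proposition 4.1.** Take a one-step CMDP with $J_{\max}=1$, zero costs, and two constraints with thresholds $(0,1)$. Assumptions 3.1–3.3 hold trivially, and

$$g\equiv(0,-1),\qquad A\equiv0,\qquad B(v,\lambda)=\frac\omega2\|\lambda\|^2+\lambda^{(2)}.$$

Start from $\lambda_0=(1,0)$. The projection $\Pi_\Lambda$ takes the positive part and then, if necessary, rescales it to norm $\sqrt2/\omega$.

Let $\xi_n$ equal each of $\pm8n$ with probability $1/(128n^2)$, and $0$ otherwise. It has mean $0$ and variance $1$. We consider three estimators, which differ in the noise added to the second coordinate of the dual gradient.

*First estimator: noise $\xi_1$ at every step.* With probability $1/128$, the last step has second coordinate at least $(7-\sqrt2)\zeta$ before projection. In that case $\|\lambda_K\|\ge\min\{5\zeta,\sqrt2/\omega\}$. Hence $\zeta=\mathcal O(\sqrt\epsilon)$, and $\tau\le1/2$ for small $\epsilon$.

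*Second estimator: no noise.* Here $\lambda_K=((1-\tau)^K,0)$. Since $\log(1-\tau)\ge-2\tau$,

$$K\ge\frac1{4\tau}\log\frac{\chi\omega}{2\epsilon}.\tag{6}$$

In particular, for small $\epsilon$, we have $K\ge N:=\lfloor1/(8\tau)\rfloor=\Omega(\epsilon^{-1/2})$.

*Third estimator: noise $\xi_n$ when $\lambda^{(1)}=(1-\tau)^{K-n}$ for some $1\le n\le N$, and none otherwise.* Let $E_n$ be the event that the only non-zero noise is $+8n$, at the $n$-th step from the end.

On $E_n$, the second coordinate jumps from $0$ to $(8n-1)\zeta\le1/\omega$. No rescaling occurs, and each later step removes at most $2\zeta$ from this coordinate. So $\lambda_K^{(2)}\ge6n\zeta$. The events $E_n$ are disjoint, and

$$\mathbb P(E_n)\ge\frac1{128n^2}\Big(1-\sum_{j\ge1}\frac1{64j^2}\Big)\ge\frac1{256n^2}.$$

It follows that $\epsilon\ge\chi\sum_{n\le N}6\zeta/(256n)=\Omega(\zeta\log\epsilon^{-1})$. Substituting $\zeta=\mathcal O(\epsilon/\log\epsilon^{-1})$ into (6) proves the claim. □

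**Proof of Proposition 4.2.** Let $\mathcal V=[-1,2]\times[0,1]$, $g\equiv0$, and $J_0(x,y)=(4-x^2+y)/5\in[0,1]$. This is a one-step CMDP in which the policy selects an action of cost $1$ with probability $J_0(x,y)$, and a free action otherwise.

The minimum of $J_0$ is $0$, attained at $(2,0)$. Since $\|\nabla J_0\|\ge1/5$, Assumption 3.2 holds for every $\psi$ with $\alpha_1=1/25$ and $\beta_1=0$. The other assumptions are immediate. At the corner $v_0=(-1,0)$, the gradient is $(2/5,1/5)$, so every projected step returns to $v_0$, where $A=3/5$. □
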